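\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{coro}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\RR}{{\mathbb R}}
\newcommand{\bone}{{\mathbf 1}}
\newcommand{\sR}{{\mathcal R}}
\newcommand{\sZ}{{\mathcal Z}}
\newcommand{\sT}{{\mathcal T}}
\allowdisplaybreaks

\begin{document}

\title{\Large Equivalence of Fluid Models for $G_t/GI/N_t+GI$ Queues with Arbitrary Service and Patience Time Distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Kang and Pang proved that the two-parameter fluid model of Whitt and the measure-valued fluid model of Kang and Ramanan are equivalent when staffing is constant and the service and patience times have densities. We extend both models, and Zhang's model tracking residual times, to arbitrary service and patience time distributions on $(0,\infty)$ and to time-varying staffing. The two measure-valued models have unique solutions for all c\`adl\`ag arrival and staffing functions, and for corresponding initial states they describe the same system. The same holds for the two-parameter model if the arrival function, the staffing function and the initial measures are absolutely continuous. The resulting fluid contents are the limits of those of the stochastic queues when the input data converge uniformly.

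We then determine when elapsed times can be recovered from residual times. We give one necessary and sufficient condition for recovery at a single time, among states with bounded elapsed times. We give another for recovery of the initial queue from the whole trajectory, when arrivals, staffing and the departures of the initial content are continuous and staffing does not tend to zero.
\end{abstract}

{\it Keywords}: many-server queues with abandonment, time-varying staffing, discontinuous distributions, two-parameter and measure-valued fluid models, elapsed and residual times

\section{Introduction}

In the $G_t/GI/N_t+GI$ queue, both the arrival rate and the number of servers depend on time. Customers have i.i.d.\ service times and, independently, i.i.d.\ patience times. They are served first-come-first-served (FCFS), and they abandon if their patience expires before service begins. A fluid model for this queue has to record either elapsed or residual times, and several formulations are in use.

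Whitt \cite{W06} records elapsed times through the densities of two-parameter functions, and he conjectured that his equations have a unique solution. Liu and Whitt \cite{LW1,LW2} proved this, also with time-varying staffing, for piecewise smooth data and assuming finitely many switches between underload and overload in bounded intervals. They treated deterministic service in \cite{LW3}. Kang and Ramanan \cite{KR10}, building on \cite{KaR11}, record elapsed times by measures and use hazard rates; see also \cite{Kang}. Zu\~niga \cite{Zu14} extended their model to general service times and continuous patience time distributions. Zhang \cite{Zhang} records residual times, for a constant arrival rate.

Kang and Pang \cite{KP} compared these formulations for constant staffing. Their Theorem 2.1 says that the models of Whitt and of Kang and Ramanan are equivalent when both distributions have densities, a hypothesis they regard as essential to Whitt's formulation. Their Theorems 3.1 and 3.2 say when the models of Zu\~niga and Zhang describe the same system; the condition in the second involves the solution at all times. Long and Zhang \cite{LZ} later extended Zhang's model to time-varying arrival rates and showed that it leads to the same convolution equation as the model tracking elapsed times. They assume constant staffing, a continuous service time distribution and a Lipschitz patience time distribution. Atar, Biswas and Kaspi \cite[Corollary 3.2]{ABK} obtained a unique fluid limit for deterministic patience times, with constant staffing and a service time density.

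Our first main result, Theorems \ref{main} and \ref{res}, is existence, uniqueness and equivalence with no regularity assumption on either distribution. The measure-valued models allow batch arrivals, c\`adl\`ag staffing and atoms in the initial state. The two-parameter model needs only an absolutely continuous arrival function, staffing function and initial state. For such data this proves Whitt's conjecture without densities, bounds on hazard rates or conditions on switching. The equations themselves have to be extended. If the waiting time stays at an atom of the patience time distribution, only part of the fluid whose patience expires abandons, and Zu\~niga's equations can have no solution (Section \ref{secZu}). Theorem \ref{lln} confirms that our extension gives the limit of the stochastic queues when their input data converge uniformly.

Our second main result concerns the passage from residual times back to elapsed times, which Kang and Pang observed to be non-unique for exponential distributions. Theorem \ref{state} characterizes the distributions for which it is unique at a single time, among states with bounded elapsed times. These include all heavy-tailed distributions and all those with bounded support, and no phase-type distribution. Theorem \ref{traj} shows that, for continuous inputs and non-vanishing staffing, only an eventually periodic patience hazard can prevent the residual trajectory from determining the initial queue. For continuous distributions, and apart from this exception, the sufficient condition in Corollary 3.1 of \cite{KP} is therefore necessary.

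The construction follows the fluid in order of arrival rather than in time. In that variable the queue obeys a scalar monotone differential inclusion of Filippov type \cite{Fi}. The virtual queue is taken from \cite{Zhang}, the treatment of the initial queue as arrivals at negative times from \cite{LZ}, and the residual processes of Section \ref{secMR} from \cite{KP}. As in \cite{KR10}, uniqueness rests on the fact that a longer queue produces more abandonment.

\medskip
{\it Organization of the paper.} Section \ref{secE} treats the models tracking elapsed times. Section \ref{secR} treats the model tracking residual times and the recovery of elapsed times. Theorems \ref{main} and \ref{res} are proved in Section \ref{secP}, which does not use Section \ref{secInv}. The fluid limit is proved in Section \ref{secL}.

\medskip
{\it Notation.} We write $C_x=(x,\infty)$, $\|f\|_t=\sup_{0\le s\le t}|f(s)|$ and $\Delta f(t)=f(t)-f(t-)$. For a distribution function $G$, let $\bar G=1-G$ and $(G*f)(t)=\int_{(0,t]}f(t-x)\,dG(x)$. A measure is diffuse if it has no atoms. We set $\inf\emptyset=\infty$. Absolute continuity of functions is meant on bounded intervals.

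\section{Fluid models tracking elapsed times}\label{secE}

The service and patience time distributions $G^s$ and $G^r$ are arbitrary distributions on $(0,\infty)$, with right endpoints $H^s,H^r\le\infty$. The {\it input data} consist of
\begin{itemize}
\item a non-decreasing c\`adl\`ag arrival function $E$ with $E(0)=0$;
\item a non-negative c\`adl\`ag staffing function $N$;
\item finite measures $\eta_0$ on $[0,H^r)$ and $\nu_0$ on $[0,H^s)$, giving the elapsed times initially in queue and in service. Their masses $Q(0)$ and $B(0)$ satisfy $B(0)\ge N(0)$ if $Q(0)>0$.
\end{itemize}
The data are called {\it absolutely continuous} if $E$, $N$, $\eta_0$ and $\nu_0$ are. This puts no restriction on $G^s$ or $G^r$.

In every model, $Q$ and $B$ are the contents in queue and in service, and $K$ and $R$ are the cumulative entry into service and abandonment. Service is non-idling and is never interrupted, and nothing enters service while the content exceeds the staffing level:
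\begin{equation}\label{cap}
Q(t)>0\ \Rightarrow\ B(t)\ge N(t),\qquad \int_0^\infty\bone_{\{B(t)>N(t)\}}\,dK(t)=0 .
\end{equation}
For $N\equiv1$ and $B(0)\le1$ this amounts to the usual conditions $B\le 1$ and $Q(1-B)=0$.

The renewal function $U=\sum_{j\ge0}(G^s)^{*j}$ is finite. By iteration, for any finite non-decreasing $e\ge0$ and any $\varepsilon\ge0$,
\begin{equation}\label{ren}
e\le\varepsilon+G^s*e\ \text{ on }[0,T]\quad\Rightarrow\quad e(T)\le\varepsilon U(T).
\end{equation}

\subsection{The two-parameter fluid model}

Let the data be absolutely continuous, and let $\lambda$, $\tilde q(0,\cdot)$ and $b(0,\cdot)$ be densities of $E$, $\eta_0$ and $\nu_0$. We extend the arrival rate $\lambda$ and the unknown rate $\kappa$ of entry into service to negative times by
\[
\lambda(-y)=\tilde q(0,y)/\bar G^r(y),\qquad \kappa(-y)=b(0,y)/\bar G^s(y),\qquad y>0,
\]
with the value $0$ where the denominator vanishes.

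\begin{definition}\label{defW}
Functions $B(t,y)=\int_0^yb(t,x)\,dx$ and $Q(t,y)=\int_0^yq(t,x)\,dx$ solve the two-parameter fluid model if there are non-negative locally integrable functions $\kappa,\alpha$ on $\RR_+$ and a function $w:\RR_+\to[0,\infty]$ such that the following hold, with $B(t)=B(t,\infty)$ and $Q(t)=Q(t,\infty)$.

$(i)$ $b(t,x)=\bar G^s(x)\kappa(t-x)$, $\ \tilde q(t,x)=\bar G^r(x)\lambda(t-x)$ and $q(t,x)=\tilde q(t,x)\bone_{\{x\le w(t)\}}$.

$(ii)$ With $\sigma(t)=\int\kappa(t-x)\,dG^s(x)$, for a.e.\ $t>0$,
\[
\kappa(t)=\begin{cases}
\lambda(t)&\text{if }B(t)<N(t),\\
\lambda(t)\wedge(\sigma(t)+N'(t))&\text{if }B(t)=N(t),\ Q(t)=0,\\
\sigma(t)+N'(t)&\text{if }B(t)=N(t),\ Q(t)>0,\\
0&\text{if }B(t)>N(t).
\end{cases}
\]

$(iii)$ For a.e.\ $t>0$,
\[
\int_{\{x<w(t)\}}\lambda(t-x)\,dG^r(x)\le\alpha(t)\le\int_{\{x\le w(t)\}}\lambda(t-x)\,dG^r(x).
\]

$(iv)$ For all $t\ge0$, $Q(t)=\eta_0(\RR_+)+\int_0^t(\lambda-\kappa-\alpha)(s)\,ds$, and $Q(t)>0$ implies $B(t)\ge N(t)$.
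\end{definition}

\begin{remark} (Comparison with Whitt's model.)
Condition $(i)$ is the solved form of Whitt's two evolution equations. If $G^s,G^r$ have hazard rates $h^s,h^r$, then $\sigma(t)=\int b(t,x)h^s(x)\,dx$, and $(iii)$ says $\alpha(t)=\int q(t,x)h^r(x)\,dx$. For $N\equiv1$ and $B(0)\le1$ we thus recover Definition 2.1 of \cite{KP}, with rates specified a.e., except that non-idling replaces the prescription of the single value $q(t,0)$. In \cite{KP} non-idling is deduced from that prescription using $\lambda>0$. In general it must be imposed: otherwise $\kappa=0$ on $(0,\infty)$ would give a solution for $\lambda=0$ on $(0,\infty)$, $Q(0)>0$ and exponential service times.
\end{remark}

\subsection{The measure-valued fluid model}

We return to general data. As in \cite{KR10}, the potential queue $\eta_t$ holds all fluid whose patience has not expired, whether or not it has entered service. It and the measure $\nu_t$ of elapsed service times are given, for bounded Borel $\psi$, by
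\begin{align}
\int\psi\,d\eta_t&=\int\psi(y+t)\frac{\bar G^r(y+t)}{\bar G^r(y)}\eta_0(dy)+\int_{(0,t]}\psi(t-s)\bar G^r(t-s)\,dE(s),\label{eta}\\
\int\psi\,d\nu_t&=\int\psi(y+t)\frac{\bar G^s(y+t)}{\bar G^s(y)}\nu_0(dy)+\int_{(0,t]}\psi(t-s)\bar G^s(t-s)\,dK(s).\label{nu}
\end{align}

To describe abandonment we label the fluid in order of arrival. Put $A(t)=\eta_0[-t,\infty)$ for $t\le0$ and $A(t)=Q(0)+E(t)$ for $t\ge0$. Label $u>0$ arrives at time $a(u)=\inf\{t:A(t)\ge u\}$, so $a(u)\le t$ if and only if $u\le A(t)$. Let $I=\{u>0:a(u)<\infty\}$. For $u\in I$, the time at which patience expires has the law $P_u$ on $(a(u)^+,\infty)$ given by
\[
S(u,t)=P_u(C_t)=\bar G^r(t-a(u))/\bar G^r(-a(u)),\quad t\ge0,\qquad S(u,\infty)=0.
\]
Then $\eta_t$ is the image of $S(u,t)\,du$ on $(0,A(t)]$ under $u\mapsto t-a(u)$. Define
\[
\Lambda(du,dt)=du\,P_u(dt),\qquad J(u,t)=\int_u^{A(t-)}S(v,t-)\,dv\quad(t>0,\ 0\le u\le A(t-)).
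\]
Thus $J(u,t)$ is the mass behind label $u$ in the potential queue just before time $t$. Fluid whose patience expires at $t$ abandons if $J<Q(t-)$, and it has already entered service if $J>Q(t-)$.

\begin{definition}\label{defM}
A triple $(\eta,\nu,X)$ solves the measure-valued fluid model if there are non-decreasing c\`adl\`ag functions $K,R$ vanishing at $0$ with the following properties. Equations \eqref{eta} and \eqref{nu} hold. The functions $B(t)=\nu_t(\RR_+)$ and $Q=A-K-R$ satisfy $Q\ge0$, $X=B+Q$ and \eqref{cap}. For every Borel set $F\subset(0,\infty)$,
\begin{equation}\label{ab}
\Lambda\{t\in F,\ J(u,t)<Q(t-)\}\le\int_FdR\le\Lambda\{t\in F,\ J(u,t)\le Q(t-)\}.
\end{equation}
\end{definition}

Although \eqref{ab} is only a pair of inequalities, it determines the solution. This is part of our first main result, which is proved in Section \ref{secP}.

\begin{theorem}\label{main}
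Let $G^s$ and $G^r$ be arbitrary distributions on $(0,\infty)$.

$(a)$ For all input data, the model in Definition \ref{defM} has exactly one solution.

$(b)$ For absolutely continuous input data, the model in Definition \ref{defW} has exactly one solution, and the two models are equivalent:
\begin{equation}\label{equiv}
B(t,y)=\nu_t[0,y],\qquad Q(t,y)=\eta_t[0,y]\wedge Q(t),\qquad t,y\ge0 .
\end{equation}
\end{theorem}

\subsection{Comparison with Zu\~niga's fluid model}\label{secZu}

Given a c\`adl\`ag function $Q\ge0$, let $\chi(t)=\inf\{x\ge0:\eta_t[0,x]\ge Q(t)\}$ be the waiting time at the head of the queue.

\begin{lemma}\label{lemJ}
$(a)$ For $\Lambda$-a.e.\ $(u,t)$, $S(v,t-)>0$ for all $v\in[u,A(t-)]$, and $J(u,t)>0$.

$(b)$ For each $t>0$, the function $\pi_t(y)=\int_0^{A(t-)}\bone_{\{J(u,t)\le y\}}P_u\{t\}\,du$ is non-decreasing and $1$-Lipschitz on $\RR$. In particular, \eqref{ab} implies $\Delta R(t)=\pi_t(Q(t-))$.

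$(c)$ If $E$ is continuous and $\eta_0$ is diffuse, then for $\Lambda$-a.e.\ $(u,t)$, with $x=t-a(u)$, we have $Q(t-)=Q(t)$, $J(u,t)=\eta_t[0,x]$ and
\[
J(u,t)<Q(t)\iff x<\chi(t),\qquad J(u,t)\le Q(t)\iff x\le\chi(t).
\]
\end{lemma}

\begin{proof}
$(a)$ For $P_u$-a.e.\ $t$ we have $t>a(u)^+$ and $\bar G^r((t-a(u))-)>0$. The first claim follows since $a$ is non-decreasing. If also $J(u,t)=0$, then $u=A(t-)$, so $A=u$ on $[a(u),t)$. Only countably many values are taken by $A$ on a non-degenerate interval.

$(b)$ We have $P_u\{t\}\le S(u,t-)$, and $J(\cdot,t)$ maps $S(u,t-)\,du$ to Lebesgue measure on $[0,J(0,t)]$.

$(c)$ Now $a$ is strictly increasing. So $\eta_t$ is diffuse, and for fixed $t$ we have $S(v,t-)=S(v,t)$ for all but countably many $v$. This gives the formula for $J$. It also shows that the time marginal of $\Lambda$ is diffuse, so that $Q(t-)=Q(t)$ a.e. The first equivalence is the definition of $\chi$, and $x\le\chi(t)$ implies $\eta_t[0,x]\le Q(t)$ since $\eta_t$ is diffuse. Finally, if $J(u,t)\le Q(t)$ and $x>\chi(t)$, then $\eta_t(\chi(t),x]=0$. By the positivity in $(a)$, $A=u$ on a right neighborhood of $a(u)$, which again happens for countably many $u$ only.
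\end{proof}

Let $N\equiv1$ and $B(0)\le1$, let $E$ be absolutely continuous and let $\eta_0$ be diffuse. By part $(c)$, the upper bound in \eqref{ab} is Zu\~niga's abandonment process, in the form given in \cite[Lemma 2.1]{KP}. If $G^r$ is continuous, our solution attains this bound (Proposition \ref{RtoM}). It is then Zu\~niga's solution, and that of Kang and Ramanan if both distributions have densities.

For discontinuous $G^r$, neither inequality in \eqref{ab} can be replaced by an equality. Take $N\equiv1$, $E(t)=\lambda t$ with $\lambda>1$, exponential service times of mean $1$ and patience times equal to $1$. Let $\nu_0(dx)=e^{-x}dx$ and $\eta_0(dx)=\lambda\bone_{[0,1)}(x)\,dx$. Then
\[
K(t)=t,\qquad B\equiv1,\qquad Q\equiv\lambda,\qquad\chi\equiv1,\qquad R(t)=(\lambda-1)t
\]
is a solution, and the two bounds on $dR$ are $0$ and $\lambda\,dt$. By uniqueness, no solution attains either bound. In particular, Zu\~niga's equations have no solution with non-decreasing $K$ for these data.

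\section{Measure-valued fluid models tracking residual times}\label{secR}

\subsection{Residual times derived from elapsed times}\label{secMR}

For a distribution $G$ with right endpoint $H$ and $0\le y<H$, let $G_y$ be the residual law at age $y$, so that $\bar G_y(x)=\bar G(y+x)/\bar G(y)$ for $x\ge0$. For a finite measure $\mu$ on $[0,H)$, define a measure $\sT_G\mu$ on $(0,\infty)$, of the same mass, by
\[
\sT_G\mu(C_x)=\int\bar G_y(x)\,\mu(dy),\qquad x\ge0 .
\]
We write $\sT_s$ and $\sT_r$ when $G=G^s$ and $G=G^r$. The elapsed times in the real queue are recorded by the measure $\hat\eta_t$ with $\hat\eta_t[0,y]=\eta_t[0,y]\wedge Q(t)$. Following \cite{KP}, we attach to a solution of Definition \ref{defM} the residual processes
\[
\eta^\ell_t=\sT_r\hat\eta_t,\qquad\nu^\ell_t=\sT_s\nu_t .
\]

\subsection{An extension of Zhang's fluid model}

In Zhang's virtual queue, fluid stays until its turn for service comes, even if its patience has expired. Let $\tau(u)$ be the time at which label $u$ has its turn, and $\theta(u)$ the fraction of it that enters service. In the input data we replace $\nu_0$ by an arbitrary finite measure $\sZ_0$ on $(0,\infty)$, of mass $B(0)$.

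\begin{definition}\label{defR}
A pair $(\sR,\sZ)$ of processes with values in the finite measures on $(0,\infty)$ solves the fluid model tracking residual times if there are a non-decreasing $\tau:I\to(0,\infty]$ with $\tau\ge a$ and a Borel $\theta:I\to[0,1]$ such that the following hold.

$(i)$ For a.e.\ $u\in I$, $\ S(u,\tau(u))\le\theta(u)\le S(u,\tau(v))$ for all $v\in(0,u)$.

$(ii)$ With $L(t)=\mathrm{Leb}\{u:\tau(u)\le t\}$ and $K(t)=\int_0^{L(t)}\theta(u)\,du$, for all $t,x\ge0$,
\begin{align*}
\sR_t(C_x)&=\int_{L(t)}^{A(t)}S(u,t+x)\,du,\\
\sZ_t(C_x)&=\sZ_0(C_{t+x})+\int_{(0,t]}\bar G^s(t+x-s)\,dK(s).
\end{align*}

$(iii)$ Condition \eqref{cap} holds for $Q(t)=\sR_t(C_0)$ and $B(t)=\sZ_t(C_0)$.
\end{definition}

If $G^r$ is continuous, $(i)$ says that $\theta(u)=S(u,\tau(u))$ a.e. Zhang's model \cite[Definition 3.1]{KP} has $N\equiv1$ and $E(t)=\lambda t$. Restricted to positive residual times, it consists of the non-idling conditions, the above equation for $\sZ$, and
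\begin{equation}\label{zh}
\sR_t(C_x)=\lambda\int_{\varsigma(t)}^t\bar G^r(t+x-s)\,ds,\qquad K(t)=\lambda\int_0^t\bar G^r(s-\varsigma(s))\,d\varsigma(s).
\end{equation}
Here $\varsigma$ has locally bounded variation and $\lambda(t-\varsigma(t))\ge0$ is the content of the virtual queue.

\begin{theorem}\label{res}
For arbitrary $G^s,G^r$ and all input data $(E,N,\eta_0,\sZ_0)$, the model in Definition \ref{defR} has exactly one solution $(\sR,\sZ)$. If $\sZ_0=\sT_s\nu_0$, it has the same $K$, $Q$ and $B$ as the solution of Definition \ref{defM}, and $(\sR_t,\sZ_t)=(\eta_t^\ell,\nu_t^\ell)$ for all $t\ge0$.
\end{theorem}

The proof is given in Section \ref{secP}.

\subsection{Recovering elapsed times from residual times}\label{secInv}

By Theorem \ref{res}, the residual state at time $t$ is the image of $(\hat\eta_t,\nu_t)$ under $(\sT_r,\sT_s)$. If $\eta_0$ and $\nu_0$ have bounded support, so do $\hat\eta_t$ and $\nu_t$. The next theorem says exactly when, within this class, the two descriptions carry the same information.

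\begin{theorem}\label{state}
Let $G$ be a distribution on $(0,\infty)$ with right endpoint $H$. The map $\sT_G$ fails to be injective on the finite measures on $[0,H)$ with bounded support if and only if $H=\infty$ and the convolution $\gamma*dG$ has compact support for some non-zero, compactly supported, finite signed measure $\gamma$.

In that case the abscissa of convergence $z_0$ of $\hat G(z)=\int e^{zx}dG(x)$ lies in $(0,\infty)$, and $\hat G$ extends meromorphically to $\mathbb C$ with a pole at $z_0$.
\end{theorem}

Thus $\sT_G$ is injective on this class if $G$ has no exponential moment or has all of them. This covers the lognormal, Pareto and non-exponential Weibull laws and all laws with bounded support. It is also injective for gamma laws of non-integer shape, where $z_0$ is a branch point. It is not injective for a phase-type law, since the functions $\bar G_y$ then span a finite-dimensional space. The condition in the theorem says that $\bar G$ is mean-periodic on a half-line, and the use of a quotient of transforms below is standard in that theory \cite{Ko57}. We do not treat measures with unbounded support here.

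We use Titchmarsh's theorem \cite[Theorem 4.3.3]{Ho}: for compactly supported distributions $f,m$ on $\RR$, $\inf\operatorname{supp}(f*m)=\inf\operatorname{supp}f+\inf\operatorname{supp}m$.

\begin{lemma}\label{tit}
Let $\varphi$ be bounded and right-continuous on $\RR_+$, and suppose that there is a least $h\in[0,\infty)$ with $\varphi=0$ on $[h,\infty)$. If $m$ is a locally finite signed measure on $[0,h)$ and $\int\varphi(x+y)\,m(dy)=0$ for all $x>0$, then $m=0$.
\end{lemma}

\begin{proof}
Assume $h>0$ and put $f(s)=\varphi(h-s)\bone_{(0,h]}(s)$. By right-continuity and the minimality of $h$, $\inf\operatorname{supp}f=0$. For $b<h$, let $m_b$ be the restriction of $m$ to $[0,b]$. For $s\le b$ we have $(f*m_b)(s)=\int\varphi(h-s+y)\,m(dy)=0$. Titchmarsh's theorem gives $m=0$ on $[0,b)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{state}]
With $m=(\mu-\mu')/\bar G$, the identity $\sT_G\mu=\sT_G\mu'$ reads
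\begin{equation}\label{hank}
\int\bar G(x+y)\,m(dy)=0,\qquad x\ge0 .
\end{equation}
If $H<\infty$, Lemma \ref{tit} with $\varphi=\bar G$ gives $\mu=\mu'$.

Let $H=\infty$. Then $m$ ranges over all finite signed measures with compact support in $\RR_+$. If $\gamma$ is the image of $m$ under $y\mapsto-y$, the left side of \eqref{hank} equals $(\gamma*dG)(C_x)$. So \eqref{hank} says that $\gamma*dG$, whose support is bounded below, is carried by $(-\infty,0]$. This proves necessity. For sufficiency, translate $\gamma$ so that both $\gamma$ and $\gamma*dG$ are carried by $(-\infty,0]$.

Suppose now that $H=\infty$ and that $\beta=\gamma*dG$ has compact support. The transforms $\hat\beta$ and $\hat\gamma\not\equiv0$ are entire of exponential type, and $\hat\beta/\hat\gamma$ is a meromorphic extension of $\hat G$. By Lindel\"of's theorem \cite[Chapter III]{Ko88}, an entire quotient of two such functions is of exponential type. So $z_0=\infty$ would give $\hat G(z)\le Ce^{cz}$ for $z>0$, and hence $H\le c$. Therefore $z_0<\infty$. The abscissa of convergence of the transform of a positive measure is a singular point \cite[Chapter II, Theorem 5b]{Wi}, so $z_0$ is a pole. Since $\hat G\le1$ on $(-\infty,0]$, we have $z_0>0$.
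\end{proof}

The whole trajectory reveals more about the queue, because FCFS removes fluid in order of age. Define
\[
y^*=\inf\{y\ge0:\ G^r_y=G^r_{y+p}\text{ for some }p>0\text{ with }y+p<H^r\}.
\]
Thus $y^*<\infty$ exactly when $H^r=\infty$ and $\bar G^r(x+p)=c\,\bar G^r(x)$ for some $p,c>0$ and all large $x$. If $G^r$ has a density, this means that its hazard rate is eventually periodic. The case $y^*=0$ is the almost-lack-of-memory property of \cite{CD}.

\begin{theorem}\label{traj}
Fix continuous $E$ and $N$ with $\limsup_{t\to\infty}N(t)>0$, and a diffuse $\sZ_0$. An initial queue $\eta_0$ is the only one that produces its solution $(\sR_t,\sZ_t)_{t\ge0}$ if and only if $\eta_0[y^*,\infty)=0$. In particular, if $y^*=\infty$, the residual trajectory always determines $\eta_0$, and hence $\eta_t$ and $\hat\eta_t$ for all $t$.
\end{theorem}

\begin{proof}
Note that $\sR_0=\sT_r\eta_0$. If $H^r<\infty$, then $y^*=\infty$ and Theorem \ref{state} applies. So let $H^r=\infty$.

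{\it Case $y^*<\infty$.} Choose $p,c>0$ such that $\varphi(x)=\bar G^r(x+p)-c\,\bar G^r(x)$ vanishes for large $x$, and let $h$ be as in Lemma \ref{tit}. Then $G^r_y=G^r_{y+p}$ for all $y\ge h$, so $y^*\le h$. If $\sT_r\mu=\sT_r\mu'$ for finite measures $\mu,\mu'$, then \eqref{hank} gives $\int\varphi(x+y)\,m(dy)=0$ for $x\ge0$, so $\mu=\mu'$ on $[0,h)$. Applied to two point masses, this gives $y^*\ge h$. Hence $y^*=h$.

Since $\sT_r$ preserves mass, it follows that $\sR_0$ determines $\eta_0$ if $\eta_0[h,\infty)=0$. If $\eta_0[h,\infty)>0$, move the part of $\eta_0$ on $[h,\infty)$ to the right by $p$. This gives a different measure, and it replaces $a(u)$ by $a(u)-p$ for the labels with $a(u)\le-h$. It does not change $S$, $a^+$ or the restriction of $A$ to $\RR_+$. So it does not change the solution of Definition \ref{defR}.

{\it Case $y^*=\infty$.} We reconstruct $\eta_0$ from $\sR$. By Lemma \ref{reg} below, $K$ is continuous. Since $\theta(u)\ge S(u,\tau(u))>0$ a.e.\ on $\{\tau<\infty\}$, $\tau$ is strictly increasing on that set, and $L(\tau(u))=u$ there. Moreover $\tau(u)<\infty$ for $u<Q(0)$. Otherwise $Q(t)>0$, and so $B(t)\ge N(t)$, for all $t$, while $K\le Q(0)$ would force $B(t)\to0$.

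Let $\Xi$ be the image of $\bone_{\{\tau(u)<\zeta\}}\Lambda(du,d\zeta)$ under $(u,\zeta)\mapsto(\tau(u),\zeta)$. For $0\le t\le\zeta$,
\[
\Xi((0,t]\times C_\zeta)=\int_0^{L(t)}S(u,\zeta)\,du=\sR_0(C_\zeta)+\int_0^t\bar G^r(\zeta-s)\,dE(s)-\sR_t(C_{\zeta-t}).
\]
As $\Xi$ is carried by $\{0<t<\zeta\}$, these values determine it. The first marginal $\xi$ of $\Xi$ is the image of $S(u,\tau(u))\,du$ under $\tau$. Given $t$, the conditional law of $\zeta-t$ is $G^r_{\omega(t)}$, where $\omega(t)=t-a(L(t))$. The laws $G^r_y$ are pairwise distinct, so $\Xi$ determines $\omega$ up to a $\xi$-null set. Finally, for Borel $\psi\ge0$,
\[
\int\psi\,d\eta_0=\int_0^{Q(0)}\psi(-a(u))\,du=\int_{\{\omega(t)\ge t\}}\psi(\omega(t)-t)\frac{\bar G^r(\omega(t)-t)}{\bar G^r(\omega(t))}\,\xi(dt).\qedhere
\]
\end{proof}

For Erlang patience times of order at least two, for example, the residual state at one time does not in general determine the elapsed waiting times, but the trajectory does. We can also make the criterion in Theorem 3.2 of \cite{KP} explicit.

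\begin{coro}
Let $G^s$ and $G^r$ be continuous, $N\equiv1$, $B(0)\le1$, $E(t)=\lambda t$ with $\lambda>0$, and $\eta_0[y^*,\infty)=0$. Then $(\eta^\ell,\nu^\ell)$ solves Zhang's model with arrival rate $\lambda$ if and only if $\eta_0(dy)=\lambda\bone_{[0,z]}(y)\bar G^r(y)\,dy$ for some $z\ge0$.
\end{coro}

\begin{proof}
Sufficiency is Corollary 3.1 of \cite{KP}, since our solution is then Zu\~niga's. Conversely, suppose that $(\eta^\ell,\nu^\ell)$ solves Zhang's model. Put $z=-\varsigma(0)$ and $\eta_0'(dy)=\lambda\bone_{[0,z]}(y)\bar G^r(y)\,dy$. Then $\sT_r\eta_0=\sT_r\eta_0'$, which settles the case $H^r<\infty$ by Theorem \ref{state}.

Let $H^r=\infty$. By Lemmas \ref{lemJ}$(b)$ and \ref{reg}, $Q$ is continuous. Since $Q(t)=\lambda\int_0^{t-\varsigma(t)}\bar G^r(x)\,dx$, so is $\varsigma$. The function $B$ determines $K-G^s*K$, and hence $K$ by \eqref{ren}. So the function $K$ in \eqref{zh} is ours, and therefore $\varsigma$ is non-decreasing. Let $a',S'$ be built from $\eta_0'$, and put $\tau(u)=\inf\{t\ge0:\varsigma(t)>a'(u)\}$ and $\theta(u)=S'(u,\tau(u))$. Under the substitution $s=a'(u)$ we have $S'(u,t)\,du=\lambda\bar G^r(t-s)\,ds$, and the formulas for $\sR$ and $K$ in Definition \ref{defR} become \eqref{zh}. Thus $\eta_0'$ and $\eta_0$ produce the same solution, and Theorem \ref{traj} gives $\eta_0=\eta_0'$.
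\end{proof}

\section{Proofs of Theorems \ref{main} and \ref{res}}\label{secP}

Fix data $(E,N,\eta_0,\sZ_0)$. For a non-decreasing c\`adl\`ag $K$ with $K(0)=0$, put
\[
Y_K(t)=N(t)-\sZ_0(C_t)+(G^s*K)(t).
\]
The content in service is $B(t)=\sZ_0(C_t)+K(t)-(G^s*K)(t)$, so $B-N=K-Y_K$. With $Y=Y_K$, condition \eqref{cap} becomes
\begin{equation}\label{capY}
Q(t)>0\ \Rightarrow\ K(t)\ge Y(t),\qquad K\le Y\quad dK\text{-a.e.}
\end{equation}
Call a pair $(K,R)$ of non-decreasing c\`adl\`ag functions vanishing at $0$ {\it admissible} if $Q=A-K-R$ is non-negative, \eqref{ab} holds, and \eqref{capY} holds with $Y=Y_K$. When $\sZ_0=\sT_s\nu_0$, these are exactly the pairs in Definition \ref{defM}.

We first solve the model tracking residual times (Proposition \ref{exist}). We then show that each of its solutions gives an admissible pair (Proposition \ref{RtoM}), and that there is at most one such pair (Proposition \ref{uniq}). The two-parameter model is treated last (Proposition \ref{WM}).

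\begin{lemma}\label{ode}
For every Borel function $M(u,\zeta)$ with values in $[-\infty,\infty]$, there is an absolutely continuous $k$ on $I\cup\{0\}$ with $k(0)=0$ and
\begin{equation}\label{inc}
P_u\{M(u,\cdot)>k(u)\}\le k'(u)\le P_u\{M(u,\cdot)\ge k(u)\}\quad\text{a.e.}
\end{equation}
If $k_1,k_2$ are such solutions on $[0,u_0]$ for $M_1,M_2$, and $M_1\le M_2+\delta$ there with $\delta\ge0$, then $k_1\le k_2+\delta$. In particular, $k$ is unique.
\end{lemma}

\begin{proof}
Let $f(u,l)=P_u\{M(u,\cdot)>l\}$ and $f_n(u,l)=n\int_l^{l+1/n}f(u,l')\,dl'$. Since $f_n$ takes values in $[0,1]$ and is $n$-Lipschitz in $l$, the equation $k_n'=f_n(u,k_n)$, $k_n(0)=0$, has a $1$-Lipschitz solution. A subsequence converges locally uniformly to some $k$. For $\varepsilon>0$ and large $n$ in this subsequence, $f(u,k(u)+\varepsilon)\le k_n'(u)\le f(u,k(u)-\varepsilon)$ a.e.\ on a given bounded interval. Integrating over subintervals and letting $n\to\infty$ and then $\varepsilon\downarrow0$ gives \eqref{inc}.

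Almost everywhere on $\{k_1>k_2+\delta\}$ we have $k_1'\le P_u\{M_1\ge k_1\}\le P_u\{M_2>k_2\}\le k_2'$. So $(k_1-k_2-\delta)^+$ is non-increasing, and therefore zero.
\end{proof}

Now let $Y$ be any c\`adl\`ag function, with $Y(0)\le0$ if $Q(0)>0$. Let $k$ solve \eqref{inc} for
\[
M(u,\zeta)=\sup\{Y(s):a(u)^+\le s<\zeta\}.
\]
The idea is that a label is served if, before its patience expires, $Y$ exceeds the amount $k(u)$ admitted ahead of it. Put
\[
\theta=k',\qquad\tau(u)=\inf\{t\ge a(u)^+:Y(t)>k(u)\},
\]
and define $L$, $K=k\circ L$ and $Q$ as in Definition \ref{defR}. We write $K=\Gamma(Y)$. For $u\le A(t)$ we also use the truncations
\[
M_t(u,\zeta)=\sup\{Y(s):a(u)^+\le s<\zeta,\ s\le t\},\qquad
M_t^*(u,\zeta)=\begin{cases}M(u,\zeta),&\zeta\le t,\\ \infty,&\zeta>t.\end{cases}
\]
Let $k_t$ and $k_t^*$ be the corresponding solutions of \eqref{inc} on $[0,A(t)]$.

\begin{lemma}\label{gam}
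The function $\tau$ is positive and non-decreasing, and Definition \ref{defR}$(i)$ and \eqref{capY} hold. Moreover,
\begin{equation}\label{trunc}
K(t)=k_t(A(t)),\qquad K(t)+Q(t)=k_t^*(A(t)).
\end{equation}
Consequently $\|\Gamma(Y_1)-\Gamma(Y_2)\|_t\le\|Y_1-Y_2\|_t$.
\end{lemma}

\begin{proof}
Since $a$ and $k$ are non-decreasing, so is $\tau$. By the definition of $\tau$ and right-continuity,
\begin{equation}\label{tau}
\{M(u,\cdot)>k(u)\}=(\tau(u),\infty),\qquad Y(\tau(u))\ge k(u)\ \text{ if }\tau(u)<\infty .
\end{equation}
The first identity gives $\theta(u)\ge S(u,\tau(u))$ a.e. If $k'(u)>0$ and $v<u$, then $k(v)<k(u)$ and $M(v,\cdot)\ge M(u,\cdot)$. Hence $\{M(u,\cdot)\ge k(u)\}\subset(\tau(v),\infty)$, and \eqref{inc} gives $\theta(u)\le S(u,\tau(v))$. This bound is trivial if $k'(u)=0$, so $(i)$ holds. If $\tau(u)=0$, then $Q(0)>0$ and $\theta=1$ a.e.\ on $(0,u)$. This gives $u=k(u)\le Y(0)\le0$, which is impossible.

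If $L(t)<v\le u\le A(t)$, then $\tau(v)>t$, so $Y\le k(v)$ on $[a(u)^+,t]$. Letting $v\downarrow L(t)$, we get
\begin{equation}\label{wait}
Y\le K(t)\ \text{ on }[a(u)^+,t]\qquad\text{whenever }L(t)<u\le A(t).
\end{equation}
This gives the first part of \eqref{capY}. The measure $dK$ is carried by the finite values of $\tau$. If $t=\tau(u)$ is such a value, then $L(t)\ge u$ and $\tau=t$ on $[u,L(t))$. So $Y(t)\ge k(L(t))=K(t)$ by \eqref{tau}. This is the second part.

For \eqref{trunc} it suffices to check that
\[
k_t(u)=k(u\wedge L(t)),\qquad k_t^*(u)=k(u\wedge L(t))+\int_{u\wedge L(t)}^uS(v,t)\,dv .
\]
Let $u<L(t)$, so that $\tau(u)\le t$, and let $\tilde M$ be $M_t$ or $M_t^*$. For $\zeta\le t$ we have $\tilde M=M$. For $\zeta>t$, \eqref{tau} gives $M>k(u)$ and $\tilde M\ge k(u)$. Hence $\{\tilde M>k(u)\}\subset\{M>k(u)\}$ and $\{M\ge k(u)\}\subset\{\tilde M\ge k(u)\}$, so $k$ solves both truncated inclusions on $[0,L(t)]$. For $u>L(t)$ and $l\ge K(t)$, \eqref{wait} gives $P_u\{M_t>l\}=0$ and $P_u\{M_t^*>l\}=S(u,t)$, as required. The Lipschitz bound follows from \eqref{trunc} and Lemma \ref{ode}.
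\end{proof}

\begin{prop}\label{exist}
The model in Definition \ref{defR} has a solution.
\end{prop}

\begin{proof}
Put $K_0=0$ and $K_{n+1}=\Gamma(Y_{K_n})$. This is well defined because $Y_{K_n}$ is c\`adl\`ag and $Y_{K_n}(0)=N(0)-B(0)$. By Lemma \ref{gam}, $e_n(t)=\|K_{n+1}-K_n\|_t$ satisfies $e_{n+1}\le G^s*e_n$. So $\sum_ne_n(t)\le e_0(t)U(t)<\infty$, and $K_n$ converges locally uniformly to a non-decreasing c\`adl\`ag $K$ with $K=\Gamma(Y_K)$. Lemma \ref{gam} with $Y=Y_K$ supplies $\tau$ and $\theta$.
\end{proof}

\begin{prop}\label{RtoM}
For any solution of Definition \ref{defR}, the pair $(K,R)$ with $R=A-K-Q$ is admissible, $Q(t)\le\eta_t(\RR_+)$, and $\sR_t=\sT_r\hat\eta_t$. If $G^r$ is continuous, the second inequality in \eqref{ab} is an equality.
\end{prop}

\begin{proof}
Since $\tau>0$, we have $K(0)=R(0)=0$. Also $R(t)=\int_Ir_u(t)\,du$, where
\[
r_u(t)=(1-S(u,t))\bone_{\{t<\tau(u)\}}+(1-\theta(u))\bone_{\{t\ge\tau(u)\}} .
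\]
Almost every $u$ is a continuity point of $\tau$, so $(i)$ gives $S(u,\tau(u))\le\theta(u)\le S(u,\tau(u)-)$ a.e.\ on $\{\tau<\infty\}$. Therefore $dr_u(t)=\rho(u,t)P_u(dt)$, where $0\le\rho\le1$, $\rho=1$ for $t<\tau(u)$, and $\rho=0$ for $t>\tau(u)$. If $\tau(v)=\tau(u)<\infty$ for some $v<u$, then $\theta(u)=S(u,\tau(u))$, and we may take $\rho(u,\tau(u))=1$. Since $L(t-)=\mathrm{Leb}\{\tau<t\}$, it follows that $\Lambda$-a.e.
\[
\bone_{\{u>L(t-)\}}\le\rho(u,t)\le\bone_{\{u\ge L(t-)\}} .
\]
By dominated convergence $Q(t-)=J(L(t-),t)$, and $J(\cdot,t)$ is non-increasing. Hence $\bone_{\{J<Q(t-)\}}\le\rho\le\bone_{\{J\le Q(t-)\}}$, which gives \eqref{ab}.

If $G^r$ is continuous, then $\Lambda\{t=\tau(u)\}=0$. For $\Lambda$-a.e.\ $(u,t)$ with $t>\tau(u)$ we have $u<L(t-)$, and then $J(u,t)>Q(t-)$ by Lemma \ref{lemJ}$(a)$. So $\rho=\bone_{\{J\le Q(t-)\}}$ a.e.

Finally, $u\mapsto t-a(u)$ is non-increasing, and the restriction of $S(u,t)\,du$ to $(L(t),A(t)]$ has mass $Q(t)$. So $Q(t)\le\eta_t(\RR_+)$, and the image of this restriction is $\hat\eta_t$. Applying $\sT_r$ gives $\sR_t$.
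\end{proof}

For a c\`adl\`ag function $f$ of locally bounded variation, let $f^c$ be its continuous part. We use the standard identities \cite[Proposition 3.92 and Theorem 3.99]{AFP}
\begin{equation}\label{bv}
\bone_{\{f=0\}}df^c=0,\qquad d(f^+)^c=\bone_{\{f>0\}}df^c .
\end{equation}

\begin{prop}\label{uniq}
There is at most one admissible pair.
\end{prop}

\begin{proof}
Take two admissible pairs, fix $T$, and let $Y_i=Y_{K_i}$ and $\delta=\|Y_1-Y_2\|_T$. On $[0,T]$ put
\[
f=K_1-K_2,\qquad g=R_2-R_1,\qquad V=f\vee g,\qquad\text{so that}\quad f-g=Q_2-Q_1 .
\]
We show that $V\le\delta$, using two facts.
\begin{itemize}
\item[(A)] $dK_1$ vanishes on $\{Q_2>0,\ f>\delta\}$, because there $K_1>K_2+\delta\ge Y_2+\delta\ge Y_1$.
\item[(B)] $dg\le0$ on $\{t:Q_2(t-)<Q_1(t-)\text{ or }Q_2(t-)=0\}$, by \eqref{ab} and Lemma \ref{lemJ}$(a)$.
\end{itemize}

Consider the continuous part of $V$ on $\{V>\delta\}$. By \eqref{bv}, $dV^c=df^c$ on $\{f\ge g\}$ and $dV^c=dg^c$ on $\{f\le g\}$. Where $f\ge g$ and $Q_2>0$, (A) gives $dV^c\le0$. Elsewhere $Q_2<Q_1$ or $Q_2=0$, so $f\le g$. There (B) gives $dV^c\le0$, since left limits differ from values only on a countable set.

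Consider next a jump at a time $t$ with $V(t)>\delta$. Lemma \ref{lemJ}$(b)$ gives $\Delta g(t)\le(f-g)^+(t-)$, that is, $g(t)\le V(t-)$. If $f(t)>g(t)$, then $Q_2(t)>0$ and $f(t)>\delta$, so (A) gives $f(t)\le f(t-)$. In either case $V(t)\le V(t-)$.

By \eqref{bv}, $(V-\delta)^+$ is therefore non-increasing, and it vanishes at $0$. By symmetry, $\|K_1-K_2\|_T\le\|Y_1-Y_2\|_T$. Since $T$ is arbitrary, $e(t)=\|K_1-K_2\|_t$ satisfies $e\le G^s*e$, and \eqref{ren} gives $K_1=K_2$. Then $\delta=0$, so $R_2\le R_1$, and symmetry gives $R_1=R_2$.
\end{proof}

These three propositions prove Theorem \ref{main}$(a)$. They also prove Theorem \ref{res}, because $K$ determines $\sZ$ and $Q$ determines $\sR$, and because \eqref{nu} gives $\sZ_t=\sT_s\nu_t$ when $\sZ_0=\sT_s\nu_0$.

The next lemma explains why the two-parameter model does not need $G^s$ or $G^r$ to have a density.

\begin{lemma}\label{reg}
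Let $(K,R)$ be admissible. If $E$ and $N$ are continuous and $\sZ_0$ is diffuse, then $K$ is continuous. If $E$, $N$ and $\sZ_0$ are absolutely continuous, then so is $K$.
\end{lemma}

\begin{proof}
Let $Y=Y_K$ and suppose $\Delta K(t)>0$, so that $K(t)\le Y(t)$. If $K(t-)<Y(t-)$, then $Q(t-)=0$ by \eqref{capY}, which gives the contradiction $\Delta K(t)\le\Delta E(t)=0$. Hence $\Delta K(t)\le\Delta Y(t)=\Delta(G^s*K)(t)$. So $e(t)=\sup_{s\le t}\Delta K(s)$, with $\Delta K(0)=0$, satisfies $e\le G^s*e$ and vanishes by \eqref{ren}.

In the absolutely continuous case, $K$ and $Y$ are therefore continuous and of locally bounded variation. The measure $dK$ is carried by $\{K=Y\}\cup\{Q=0\}$. By \eqref{bv}, $dK=dY$ on the first set and $dK\le dE$ on the second. Thus $dK\le dE+|dN|+\sZ_0+d(G^s*K)$. Convolution with $dG^s$ preserves absolute continuity, so the singular part $K^{\rm sing}$ of $K$ satisfies $K^{\rm sing}\le G^s*K^{\rm sing}$. It vanishes by \eqref{ren}.
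\end{proof}

\begin{prop}\label{WM}
For absolutely continuous data, \eqref{equiv} maps the solution of Definition \ref{defM} to a solution of Definition \ref{defW}, and every solution of Definition \ref{defW} arises in this way.
\end{prop}

\begin{proof}
The image of $du$ under $a$ is $\bar G^r(-s)\lambda(s)\,ds$. Hence the image of $\Lambda$ under $(u,t)\mapsto(t,x)=(t,t-a(u))$ is
\begin{equation}\label{img}
\bone_{\{t>0\}}\lambda(t-x)\,dt\,dG^r(x).
\end{equation}
Similarly, $\sZ_0=\sT_s\nu_0$ has the density $\int_{(t,\infty)}\kappa(t-x)\,dG^s(x)$. If $K(t)=\int_0^t\kappa(s)\,ds$, then the measures in \eqref{eta} and \eqref{nu} have the densities $\tilde q(t,\cdot)$ and $b(t,\cdot)$ of Definition \ref{defW}$(i)$, and Fubini's theorem gives
\begin{equation}\label{Bprime}
B(t)=B(0)+\int_0^t(\kappa-\sigma)(s)\,ds .
\end{equation}

Start with the solution of Definition \ref{defM}. By Lemma \ref{reg}, $K$ has a density $\kappa$. Take $w=\chi$. Since $Q(t)\le\eta_t(\RR_+)$, we have $\int_0^yq(t,x)\,dx=\eta_t[0,y]\wedge Q(t)$ and $Q(t,\infty)=Q(t)$. By \eqref{ab}, Lemma \ref{lemJ}$(c)$ and \eqref{img}, $R$ has a density $\alpha$ satisfying $(iii)$, and $(iv)$ follows. Almost everywhere on $\{Q=0\}$, a set containing $\{B<N\}$, we have $Q'=0$ and $\alpha=0$, so $\kappa=\lambda$. Almost everywhere on $\{B=N\}$ we have $B'=N'$, so $\kappa=\sigma+N'$ by \eqref{Bprime}. Almost everywhere on $\{B>N\}$ we have $\kappa=0$ by \eqref{cap}. This proves $(ii)$.

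Conversely, given a solution of Definition \ref{defW}, let $K$ and $R$ be the integrals of $\kappa$ and $\alpha$. Conditions $(ii)$ and $(iv)$ give \eqref{cap} and $Q=A-K-R$. By $(i)$, \eqref{equiv} holds and $Q(t)=\eta_t[0,w(t)]$. So $\eta_t[0,x]<Q(t)$ implies $x<w(t)$, and $x\le w(t)$ implies $\eta_t[0,x]\le Q(t)$. Therefore $(iii)$, \eqref{img} and Lemma \ref{lemJ}$(c)$ give \eqref{ab}.
\end{proof}

This completes the proof of Theorem \ref{main}.

\section{The fluid limit}\label{secL}

The $n$th queue has $nE^n(t)$ arrivals in $(0,t]$ and staffing level $nN^n(t)$. The first waiting customer enters service as soon as fewer than $nN^n(t)$ customers are in service, and the initial state respects this rule. A customer whose patience expires at time $t$ cannot enter service at $t$. The patience times of new customers, in order of arrival, form an i.i.d.\ sequence with law $G^r$. The service times, in order of entry after time $0$, form an i.i.d.\ sequence with law $G^s$. The same two sequences are used for all $n$.

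Let $K^n,Q^n,B^n,R^n$ and $\sZ_0^n$ be the analogues of the fluid quantities, divided by $n$. Number the customers in FCFS order, beginning with the initial queue. Customer $i$ arrives at $a_i$, taken to be $0$ for the initial queue, and its patience expires at $\zeta_i>a_i$.

\begin{theorem}\label{lln}
Let $(E,N,\eta_0,\sZ_0)$ be input data. Suppose that, almost surely, $E^n\to E$ and $N^n\to N$ uniformly on bounded intervals, $Q^n(0)\to Q(0)$, and, uniformly in $u,t\ge0$,
\[
\sZ_0^n(C_t)\to\sZ_0(C_t),\qquad\frac1n\#\{i\le n(u\wedge Q^n(0)):\zeta_i>t\}\to\int_0^{u\wedge Q(0)}S(v,t)\,dv .
\]
Then $(K^n,Q^n,B^n,R^n)\to(K,Q,B,R)$ uniformly on bounded intervals, almost surely.
\end{theorem}

\begin{proof}
Fix $T$. If $\xi_i$ are i.i.d.\ with law $G$, then almost surely, for every integer $m$,
\begin{equation}\label{gc}
\sup_{x_1\ge x_2\ge\cdots}\frac1n\Big|\sum_{i\le nm}\big(\bone_{\{\xi_i\le x_i\}}-G(x_i)\big)\Big|\to0 .
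\end{equation}
Indeed, split the indices into $j$ consecutive blocks of nearly equal size. In each block, bound $x_i$ by its first and last values and apply the Glivenko--Cantelli theorem. Since $G(x_i)$ is monotone, the upper limit is at most $m/j$.

Put $Y=Y_K$ and $Y^n=N^n-B^n+K^n$. Apply \eqref{gc} to the service times, with $x_i$ equal to $t$ minus the $i$th entry time. Uniformly on $[0,T]$ this gives
\begin{equation}\label{Yn}
Y^n-Y=G^s*(K^n-K)+o(1).
\end{equation}
Next apply \eqref{gc} to the patience times, with $x_i$ equal to $t$ minus the $i$th new arrival time for $i\le nv$, and $x_i=-\infty$ otherwise. Here $n^{-1}\sum_iG^r(x_i)$ converges uniformly to $(G^r*(v\wedge E))(t)$. With the hypothesis on the initial queue, this gives, uniformly in $u\ge0$ and $t\le T$,
\begin{equation}\label{Ln}
n^{-1}\#\{i\le nu:\zeta_i\le t\}\to\Lambda((0,u]\times(0,t]).
\end{equation}

Fix $t\le T$ and let $A^n=Q^n(0)+E^n$. For $u\le A^n(t)$, let $nk^n(u)$ count the customers $i\le nu$ who enter service by time $t$. Customer $i$ is counted if and only if
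\begin{equation}\label{rec}
M_i^n:=\sup\{Y^n(s):a_i\le s<\zeta_i,\ s\le t\}>k^n((i-1)/n).
\end{equation}
Indeed, if $i$ enters at $s\le t$, then $Y^n(s)\ge K^n(s)\ge k^n(i/n)$. Otherwise $i$ is waiting at every time $s$ in \eqref{rec}, and then $Y^n(s)\le K^n(s)\le k^n((i-1)/n)$.

We compare $k^n$ with $k_t$. Fix $h>0$ and a right-continuous step function within $h$ of $Y$ on $[0,T]$. Define $\hat M_i^n$ and $\hat M(u,\zeta)$ like $M_i^n$ and $M_t(u,\zeta)$, using this step function. For arrival times in one step, the condition $\hat M>l$ holds always, never, or exactly when $\zeta$ exceeds a fixed time in $[0,T]$. The corresponding labels form an interval whose endpoints converge, since $A^n\to A$ uniformly. So by \eqref{Ln} there are $\varepsilon_n\to0$ such that
\[
\Big|\frac1n\#\{nv<i\le nv':\hat M_i^n>l\}-\int_v^{v'}P_u\{\hat M(u,\cdot)>l\}\,du\Big|\le\varepsilon_n
\]
for all $t\le T$, $l\in\RR$ and $0\le v\le v'\le A(t)\wedge A^n(t)$.

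Let $\delta=\|Y^n-Y\|_t$ and $n\ge1/h$. Then $|M_i^n-\hat M_i^n|\le\delta+h$ and $|M_t-\hat M|\le h$. On a block $[v,v']$ of length at most $h$, $k_t$ grows by at most $h$ and $k^n$ by at most $2h$.
\begin{itemize}
\item If $k^n(v)-k_t(v)>\delta+5h$, take $l=k_t(v)+2h$. Every counted customer in the block has $\hat M_i^n>l$, while $k_t'\ge P_u\{\hat M>l\}$. So $k^n-k_t$ grows by at most $\varepsilon_n$ on the block.
\item If $k_t(v)-k^n(v)>\delta+5h$, take $l=k_t(v)-2h$. Every customer in the block with $\hat M_i^n>l$ is counted, while $k_t'\le P_u\{\hat M>l\}$. So $k_t-k^n$ grows by at most $\varepsilon_n$ on the block.
\end{itemize}
Summing over blocks and using \eqref{trunc}, we obtain, for all $t\le T$,
\begin{equation}\label{fin}
|K^n(t)-K(t)|\le\|Y^n-Y\|_t+7h+(A(T)/h+1)\varepsilon_n+\|A^n-A\|_T+1/n .
\end{equation}
By \eqref{Yn} and \eqref{ren}, $\limsup_n\|K^n-K\|_T\le7hU(T)$. Since $h$ is arbitrary, $K^n\to K$, and so $Y^n\to Y$ and $B^n\to B$, uniformly on $[0,T]$.

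Finally, count instead the customers who have not abandoned by time $t$. Then \eqref{rec} remains true if $M_i^n$ is set to $\infty$ when $\zeta_i>t$. Make the same change in $\hat M_i^n$ and $\hat M$, and compare with $k_t^*$. The argument above gives \eqref{fin} with $K^n+Q^n$ and $K+Q$ in place of $K^n$ and $K$. Hence $Q^n\to Q$ and $R^n\to R$ uniformly on $[0,T]$.
\end{proof}

\end{document}
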